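# Deterministic Algorithms for a Class of Min-Cut Problems that Read Few Edge Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *(k,t)-Min-Cut* problem is to divide the $n$ vertices of a complete graph, whose weights satisfy the triangle inequality, into $k$ sets of equal size so that the cut weight is smallest. Equivalently, the weight left inside the sets is to be largest. Gonzalez and Murayama showed that every such partition has cut weight at most $(k+1)/(k-1)$ times the optimum. We ask how well a deterministic algorithm can do when it reads only $o(n^2)$ weights. For the weight inside the sets we determine the answer for every fixed $k\ge 2$. The ratio $3-2/k+\epsilon$ is achieved in $O(n)$ time for every fixed $\epsilon>0$, and no constant below $3-2/k$ is achievable with $o(n^2)$ reads. For the cut weight the best ratio is $1+\frac{4}{3k}+O(k^{-3/2})$, and for $k=2$ it lies between $5/3$ and $7/4$. When the weights are Euclidean distances, in any dimension, the same algorithm has ratio $1+\epsilon$.

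## 1 Introduction

Dividing objects into equal groups that are each as varied as possible is a basic task in forming teams and in designing experiments. An instance consists of an integer $k\ge2$, a set $V$ of $n=km$ vertices with $m\ge 2$, and symmetric nonnegative weights $w(x,y)$ that satisfy the triangle inequality, with $w(x,x)=0$. A *partition* always means a partition of $V$ into $k$ sets of size $m$. Its *cut weight* is the total weight of the edges between different sets, and its *inner weight* is the total weight of the remaining edges. Following Gonzalez and Murayama [10], we call the problem of minimizing the cut weight *(k,t)-Min-Cut*. The equivalent problem of maximizing the inner weight is known as maximally diverse grouping. Approximation ratios are written as numbers that are at least one.

Gonzalez and Murayama [10] proved that any partition approximates the minimum cut weight within $(k+1)/(k-1)$, and within 2 when $k=2$. This guarantee is obtained without looking at a single weight. They also gave linear time algorithms for some one-dimensional cases. Since a general instance has $\binom n2$ weights, it is natural to ask what can be guaranteed between these extremes: *what is the best ratio of a deterministic algorithm that reads only a vanishing fraction of the weights?*

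When all the weights may be read, there are deterministic constant factor algorithms for the inner weight [5, 11]. Approximation schemes for metric bisection and partitioning are given in [6]. Random sampling gives sublinear time schemes for the related Max-Cut and min-sum clustering problems [13, 14]. Deterministic algorithms that read few weights have been studied for medians [2, 3] and for the mean weight [1, 4], and the results for linearly many reads are negative. For example, $O(n)$ reads do not determine the mean weight within any constant factor [4]. We know of no earlier deterministic algorithm for (k,t)-Min-Cut that reads $o(n^2)$ weights and improves on [10], and of no lower bound for such algorithms.

In this paper we present an algorithm that takes $O(n)$ time for fixed $k$ and $\epsilon$, and approximates the inner weight within $3-2/k+\epsilon$. An arbitrary partition has no bounded ratio for this objective. We show that, for every fixed $k$, reading $o(n^2)$ weights cannot give a constant below $3-2/k$. Thus nothing is gained between a linear and a nearly quadratic number of reads. A good partition can be found in linear time even though, by [4], its weight cannot be estimated in that time.

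For the cut weight our algorithm has ratio $(3k+2)/(3k-2)+\epsilon$, and $7/4+\epsilon$ when $k=2$. The corresponding lower bounds are $1+\frac4{3k}-O(k^{-3/2})$ and $5/3$. So for this objective we determine the leading term of the error as $k$ grows, but not the exact ratio for any one $k$. We also show that the number of reads must grow with $k$, and that the ratio of our algorithm drops to $1+\epsilon$ for Euclidean and rectilinear distances.

Three of our tools come from earlier work. Sampling distances along an expander is due to Barhum, Goldreich and Shraibman [1], who used it to estimate the mean distance. Our greedy rule is an instance of the method of conditional expectations. Adversaries that give nearly uniform answers and fix the unread distances afterwards appear in Chang's lower bound for the median [2]. The exact constant rests on a new inequality, Lemma 4.

## 2 Triangle Inequality Case

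In this section we describe the algorithm and establish its guarantees, first for the inner weight and then for the cut weight. Reading a weight, comparing two weights, and operating on $O(\log n)$-bit words each take unit time. The notation $O_k(\cdot)$ hides a factor polynomial in $k$, and $O(\cdot)$ in the proofs hides an absolute constant.

For nonempty $S,T\subseteq V$, let $w(S,T)$ be the mean of $w$ over $S\times T$. These means also satisfy the triangle inequality. For a partition $A=\{A_1,\dots,A_k\}$ put
$$\mu=w(V,V),\qquad g(A)=\frac1k\sum_i w(A_i,A_i).$$
The inner weight of $A$ is $\frac{nm}2g(A)$, and its cut weight is
$$f(A)=\frac{nm}2\,\bigl(k\mu-g(A)\bigr).$$
Let $g^*$ be the largest value of $g$ and $f^*$ the smallest value of $f$. We assume $\mu>0$, since otherwise every partition is optimal.

Summing $w(A_i,A_i)\le 2w(A_i,A_h)$ over $i\ne h$ gives $k\mu\ge\frac{k+1}2g(A)$. Consequently,
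$$g^*\le\gamma\, g(A)\quad\text{implies}\quad \frac{f(A)}{f^*}=1+\frac{g^*-g(A)}{k\mu-g^*}\le 1+\frac{2}{k-1}\Bigl(1-\frac1\gamma\Bigr). \tag{1}$$
Letting $\gamma\to\infty$ recovers the bound $(k+1)/(k-1)$ of [10]. Averaging over all partitions gives
$$g^*\ge(1-1/m)\,\mu\ge\mu/2. \tag{2}$$

We use the following standard fact [8, 9, 12]. For every $n$ and $0<\lambda\le1/2$ one can construct, in $n\lambda^{-O(1)}$ time, an undirected $\Delta$-regular multigraph $H$ on $V$, loops allowed, with $\Delta=\lambda^{-O(1)}$ and $\|P-J\|\le\lambda$. Here $P$ is the adjacency matrix of $H$ divided by $\Delta$, every entry of $J$ is $1/n$, and the norm is the spectral norm.

Write $\mathrm E$ for the mean over $V$, and $\langle F\rangle=\frac1n\sum_{y,z}P(y,z)F(y,z)$ for the mean over the edges of $H$. For real or vector valued functions $a$ and $b$, the norm bound gives
$$\bigl|\langle a(y)\cdot b(z)\rangle-\mathrm Ea\cdot \mathrm Eb\bigr|\le\lambda\,\bigl(\mathrm E|a|^2\,\mathrm E|b|^2\bigr)^{1/2}. \tag{3}$$

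Algorithm *spread-it-Min* has two steps.

1. Read the weights of the edges of $H$. For each vertex $y$, sort its $\Delta$ neighbors, with repetitions, by their weight from $y$. Let $L(y,t)$ consist of the first $t$ entries of this list.
2. Divide $V$ arbitrarily into $m$ ordered blocks of $k$ vertices. Process the blocks one at a time, assigning the vertices of a block to $A_1,\dots,A_k$ by one of the $k$ cyclic shifts. Let $X_i(y,t)$ be the number of entries of $L(y,t)$ assigned to $A_i$ so far, minus $1/k$ times the number of its entries assigned so far. Always choose the shift that minimizes $\Phi=\sum_{y,t,i}X_i(y,t)^2$.

A block occurs in at most $k\Delta$ lists, so the time is $n(k\Delta)^{O(1)}$. The pairs that are read do not depend on the input, and the weights are used only in comparisons.

**Theorem 1.** *There are absolute constants $c,c'$ with the following property. Let $k\ge2$, $0<\epsilon\le1$, $\lambda=(\epsilon/k)^{c'}$ and $n\ge(k/\epsilon)^c$. Then spread-it-Min takes $O(n(k/\epsilon)^c)$ time and returns a partition $A$ with*
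$$g^*\le\Bigl(3-\frac2k+\epsilon\Bigr)g(A).$$

For fixed $k$ and $\epsilon$, the smaller instances can be solved exhaustively in constant time. The proof uses four lemmas, in which $n\ge\lambda^{-2}$. The first says that, at a typical vertex, the sorted list is spread evenly over the $k$ sets.

**Lemma 1.** *At termination, $\delta(y)=\max_{i,t}|X_i(y,t)|/\Delta$ satisfies $\mathrm E\,\delta\le3\lambda^{2/3}$.*

*Proof.* Suppose the vertices of the current block occur $c_1,\dots,c_k$ times in $L(y,t)$, and let $\bar c$ be the mean of these numbers. A shift adds a cyclic permutation of $(c_j-\bar c)_j$ to the vector $(X_i(y,t))_i$. The $k$ possible increments sum to zero, and each has squared length at most $\sum_jc_j^2$. Hence the best shift increases $\Phi$ by at most the sum of $\sum_jc_j^2$ over all $(y,t)$. A vertex $z$ occurs at most $\Delta P(y,z)$ times in $L(y,t)$, so at termination
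$$\Phi\le\Delta^3\operatorname{tr}P^2\le\Delta^3(1+\lambda^2n)\le2\Delta^3\lambda^2n.$$

The sequence $X_i(y,t)$ starts from zero at $t=0$ and changes by at most one at each step. So for some $i$ it has absolute value at least $\delta(y)\Delta/2$ for at least $\delta(y)\Delta/2$ values of $t$. It follows that $\mathrm E\,\delta^3\le16\lambda^2$, and Hölder's inequality completes the proof. ∎

Next we dispose of very large weights. This is done only in the analysis. Let $M=\lambda^{-1/3}\mu$ and $\bar w=\min(w,M)$, which also satisfies the triangle inequality. Define $\bar g$ and $\bar\mu$ from $\bar w$, and put
$$\eta=\lambda^{1/3}\mu=\lambda^{2/3}M=\mu^2/M.$$
Choose a vertex $o$ such that $u(x)=w(x,o)$ has $\mathrm Eu\le\mu$. Let $U=\{x:u(x)\le M/2\}$. At most a fraction $2\mu/M$ of the vertices lie outside $U$.

**Lemma 2.** *There is a number $\tau\ge0$ such that $\mu=\bar\mu+\tau+O(\eta)$, and $g(B)=\bar g(B)+\tau+O_k(\eta)$ for every partition $B$.*

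*Proof.* Write $r_+=\max(r,0)$ and let $\tau=2\,\mathrm E(u-M)_+$. We claim that
$$\bigl|(w(x,y)-M)_+-(u(x)-M)_+-(u(y)-M)_+\bigr|\le2u(y)1_{x\notin U}+2u(x)1_{y\notin U}.$$
If $x,y\in U$, the left side is zero. If $x\notin U$, use $|w(x,y)-u(x)|\le u(y)$ and $(u(y)-M)_+\le u(y)$. The case $y\notin U$ is symmetric.

The mean of the right side over $V\times V$ is at most $8\mu^2/M=8\eta$. The ordered pairs inside the sets of $B$ form a fraction $1/k$ of $V\times V$, so its mean over them is at most $8k\eta$. Averaging the claim proves both statements. ∎

For $S,T\subseteq V$ define
$$p(S)=|S|/m,\qquad s(S,T)=k^2\bigl\langle 1_S(y)\,1_T(z)\,\bar w(y,z)\bigr\rangle.$$
The function $s$ is symmetric, and additive in each argument. It is the estimate of $p(S)p(T)\bar w(S,T)$ provided by the edges that were read. This estimate can be far from the truth, but it obeys the following bounds.

**Lemma 3.** *For all nonempty $S,T,Z\subseteq V$ and all $i,h$,*
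$$s(S,T)\ge p(S)p(T)\bigl(\bar w(S,Z)-\bar w(T,Z)\bigr)-O_k(\eta), \tag{4}$$
$$s(S,T)\le p(S)p(T)\bigl(\bar w(S,Z)+\bar w(T,Z)\bigr)+O_k(\eta), \tag{5}$$
$$s(S,A_i)=s(S,A_h)+O_k(\eta). \tag{6}$$

*Proof.* We have
$$\bar w(y,Z)-\bar w(z,Z)\le\bar w(y,z)\le\bar w(y,Z)+\bar w(z,Z).$$
Multiply by $1_S(y)1_T(z)$ and average over the edges of $H$. Each term on the outside is a function of $y$ times a function of $z$, so (3) applies with error at most $\lambda M\le\eta$. This proves (4) and (5).

Let $0\le e_1\le\dots\le e_\Delta\le M$ be the values of $\bar w$ along the list of $y$. Then
$$\sum_zP(y,z)\,\bar w(y,z)\Bigl(1_{A_i}(z)-\frac1k\Bigr)=\frac1\Delta\sum_te_t\bigl(X_i(y,t)-X_i(y,t-1)\bigr).$$
By summation by parts, the absolute value of this is at most $2M\delta(y)$. Lemma 1 now gives $|s(S,A_i)-s(S,V)/k|\le6k^2\eta$ for every $i$, and (6) follows. ∎

Inequality (5) lets us bound the edges read between two parts of a set $A_i$ by a detour through any part of $A_i$. Choosing the detour uniformly would give the ratio 3. The next lemma chooses the detours so as to give $3-2/k$, whatever the sizes of the parts.

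**Lemma 4.** *Let $p_1,\dots,p_k\ge0$ have sum one, and let $(a_{jl})$ be a symmetric nonnegative $k\times k$ matrix. Put*
$$\rho_j=\sum_lp_la_{jl},\qquad R=\sum_jp_j\rho_j,\qquad b_{jl}=\min_{t:\,p_t>0}(a_{jt}+a_{lt}).$$
*Then*
$$\sum_{j,l}p_jp_l\Bigl(1-\frac{p_j+p_l}2\Bigr)b_{jl}\le\Bigl(2-\frac2k\Bigr)R+\sum_jp_j^2(\rho_j-a_{jj}). \tag{7}$$

*Proof.* Let $\sigma=1-1/k$ and
$$\theta_{jlt}=p_jp_lp_t\Bigl(\sigma+p_t-\frac{1_{t=j}+1_{t=l}}2\Bigr).$$
This array is symmetric in $j$ and $l$, and it vanishes when $p_jp_lp_t=0$. Since $\sum_tp_t^2\ge1/k$, we have
$$\sum_t\theta_{jlt}\ge p_jp_l\Bigl(1-\frac{p_j+p_l}2\Bigr),\qquad \sum_l\theta_{jlt}=p_jp_t\Bigl(\sigma+\frac{p_t}2\Bigr)-\frac{p_j^2}2\,1_{t=j}. \tag{8}$$

Suppose that some *nonnegative* array $\theta'$ has all these properties. By the first part of (8), the left side of (7) is at most
$$\sum_{j,l,t}\theta'_{jlt}\,b_{jl}\le\sum_{j,l,t}\theta'_{jlt}(a_{jt}+a_{lt})=2\sum_{j,t}a_{jt}\sum_l\theta'_{jlt}.$$
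By the second part of (8), this equals the right side of (7). It remains to construct $\theta'$.

Call an index $j$ *small* if $p_j<1/k$, and *large* if $p_j>1/k$. Since $\sigma\ge1/2$, the only entries of $\theta$ that can be negative are $\theta_{jjj}=p_j^3(p_j-1/k)$ with $j$ small. The total deficit of the small indices equals the total excess of the large ones. So there are numbers $\pi_{jl}\ge0$, for $j$ small and $l$ large, such that
$$\sum_l\pi_{jl}=\frac1k-p_j,\qquad\sum_j\pi_{jl}=p_l-\frac1k.$$
For each such pair, let $v$ be the vector with $v_j=1$, $v_l=-1$ and zeros elsewhere, and add $p_j^3\pi_{jl}\,v\otimes v\otimes v$ to $\theta$. Call the result $\theta'$. The additions preserve the symmetry and every sum over one index. They also leave unchanged the entries with $p_jp_lp_t=0$.

For small $j$, the entry $(j,j,j)$ becomes zero. The entries that decrease are of two kinds.

- The entries $(j,j,l)$, $(j,l,j)$ and $(l,j,j)$, with $j$ small and $l$ large, each lose $p_j^3\pi_{jl}\le p_j^3p_l$. They start at $p_j^2p_l(\sigma+p_l)$ or $p_j^2p_l(\sigma-\frac12+p_j)$, and both values are at least $p_j^3p_l$.
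- The entry $(l,l,l)$, with $l$ large, loses $\sum_jp_j^3\pi_{jl}\le p_l^3(p_l-1/k)$. The right side is its initial value.

Thus $\theta'$ is nonnegative. ∎

*Proof of Theorem 1.* Let $B$ be an optimal partition, $C_{ij}=A_i\cap B_j$, and $p_{ij}=p(C_{ij})$. Every row and every column of $(p_{ij})$ has sum one. Terms involving an empty set $C_{ij}$ are omitted below.

For $h\ne i$, apply (4) with $S=C_{hj}$, $T=A_i$ and $Z=C_{ij}$, and then apply (6). This gives
$$p_{hj}\,\bar w(C_{hj},C_{ij})\le p_{hj}\,\bar w(C_{ij},A_i)+s(C_{hj},A_h)+O_k(\eta).$$
Multiply by $p_{ij}$, and sum over $j$ and over all ordered pairs $h\ne i$. After adding the terms with $h=i$ to both sides, we obtain
$$k\bar g(B)\le\sum_{i,j}\Bigl[p_{ij}^2\,\bar w(C_{ij},C_{ij})+p_{ij}(1-p_{ij})\,\bar w(C_{ij},A_i)+(1-p_{ij})\,s(C_{ij},A_i)\Bigr]+O_k(\eta). \tag{9}$$

Fix $i$, and use the notation of Lemma 4 with $p_j=p_{ij}$ and $a_{jl}=\bar w(C_{ij},C_{il})$, taking $a_{jl}=0$ if either set is empty. Then $\rho_j=\bar w(C_{ij},A_i)$ and $R=\bar w(A_i,A_i)$. Summed over $j$, the first two terms in the bracket equal
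$$R-\sum_jp_j^2(\rho_j-a_{jj}).$$
By the symmetry of $s$, the third term sums to
$$\sum_{j,l}\Bigl(1-\frac{p_j+p_l}2\Bigr)s(C_{ij},C_{il}).$$
Inequality (5), with the best choice of $Z=C_{it}$, gives $s(C_{ij},C_{il})\le p_jp_lb_{jl}+O_k(\eta)$. By Lemma 4, the brackets in (9) for this $i$ therefore total at most $(3-2/k)R+O_k(\eta)$.

Summing over $i$ gives $\bar g(B)\le(3-2/k)\bar g(A)+O_k(\eta)$. Since $\tau\ge0$, Lemma 2 and (2) yield
$$g^*\le\Bigl(3-\frac2k\Bigr)g(A)+O_k(\lambda^{1/3})\,g^*.$$
Choose $c'$ so that the last term is at most $\epsilon g^*/4$. Then choose $c$ large enough to cover the running time and the condition $n\ge\lambda^{-2}$. ∎

We now turn to the cut weight.

**Theorem 2.** *Under the hypotheses of Theorem 1, the partition returned satisfies*
$$f(A)\le\Bigl(\frac{3k+2}{3k-2}+\epsilon\Bigr)f^*.$$
*When $k=2$ it satisfies $f(A)\le(\frac74+\epsilon)f^*$.*

*Proof.* The first bound follows from (1) with $\gamma=3-2/k+\epsilon$.

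Let $k=2$ and $\gamma=2+\epsilon$. Keep the notation of the previous proof, and assume $f(A)>f(B)$. Put $p=p_{11}=p_{22}$, $q=1-p$ and $\kappa=2pq\in(0,\frac12]$. Let
$$r=\tfrac12\bigl(w(C_{11},C_{12})+w(C_{21},C_{22})\bigr),\qquad r+D=\tfrac12\bigl(w(C_{11},C_{21})+w(C_{12},C_{22})\bigr).$$
Expanding the two cuts gives
$$\frac{f(B)}{m^2}=p^2w(C_{11},C_{22})+q^2w(C_{12},C_{21})+\kappa r,\qquad \frac{f(A)-f(B)}{m^2}=\kappa D=g(B)-g(A).$$
By the triangle inequality, both $w(C_{11},C_{22})$ and $w(C_{12},C_{21})$ are at least $D$. Hence $f(B)/m^2\ge(1-\kappa)D+\kappa r$.

Also $w(C_{ij},C_{ij})\le2w(C_{i1},C_{i2})$, so $g(A)\le(2-\kappa)r$. Theorem 1 then gives $\kappa D\le(\gamma-1)(2-\kappa)r$, and therefore
$$\frac{f(B)}{f(A)-f(B)}\ge\frac{1-\kappa}{\kappa}+\frac{\kappa}{(\gamma-1)(2-\kappa)}\ge1+\frac1{3(\gamma-1)}.$$
The last step holds because the middle expression is decreasing for $0<\kappa\le\frac12$. Thus $f(A)/f(B)\le2-1/(3\gamma-2)\le\frac74+\epsilon$. ∎

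## 3 Lower Bounds

In this section we show that Theorem 1 has the best possible constant, and that Theorem 2 has the best possible leading term as $k$ grows. The algorithms considered are deterministic. They may choose what to read adaptively and may compute without limit between reads.

**Theorem 3.** *Let $k,m\ge2$ and $0<\beta\le1$, and suppose a deterministic algorithm reads at most $\beta n^2/k$ weights on every instance with $n=km$ vertices. Put $\xi=\beta+1/m$. Then each of the following holds on some such instance, where $A$ is the partition returned.*

*(a) $g^*\ge\bigl(3-\frac2k-O(\xi)\bigr)g(A)$.*

*(b) $f(A)\ge\bigl(1+\frac1k\bigl(\frac43-O(k^{-1/2}+\xi)\bigr)\bigr)f^*$.*

*(c) If $k=2$, then $f(A)\ge\bigl(\frac53-O(\xi)\bigr)f^*$.*

*Proof.* Answer 2 to every request for the weight between two distinct vertices, and let $A$ be the output. Group the sets of $A$ into *families*, whose sizes are chosen below. In a family of $b$ sets, list the vertices set by set and deal them cyclically into $b$ new sets. This produces a partition $B$. Each new set contains at most $\lceil m/b\rceil$ vertices from any one $A_i$.

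Give each unread edge the weight

- $1$ if its ends lie in the same set of $A$;
- $3$ if they lie in the same set of $B$ but in different sets of $A$;
- $3/2$ if they lie in different families;
- $2$ otherwise.

Only the triples $(1,1,3)$ and $(1,\frac32,3)$ could violate the triangle inequality. A triangle with two edges of weight 1 lies inside one set of $A$, so it has no edge of weight 3. A triangle with edges of weights 1 and 3 lies inside one family, so it has no edge of weight $3/2$. We therefore have a valid instance, on which the algorithm returns $A$.

The means $g(A)$ and $g(B)$ are each taken over $nm$ ordered pairs, and at most $2\beta nm$ ordered pairs were read. If every family has at least $b$ sets, it follows that
$$g(A)\le1+2\beta,\qquad g(B)\ge3-\frac2b-O(\xi).$$
Taking a single family proves (a). For $k=2$ the same instance has $f(A)/m^2\ge\frac52-O(\xi)$ and $f(B)/m^2\le\frac32+O(\xi)$, which proves (c).

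For (b), take families of sizes $b$ and $b+1$, where $b=\lfloor\sqrt k\rfloor$. This is possible because $k\ge b^2$. A fraction $O(k^{-1/2})$ of all pairs lie within a family, so $\mu\le\frac32+O(k^{-1/2}+\beta)$. Hence
$$\frac{f(A)}{f^*}-1=\frac{g^*-g(A)}{k\mu-g^*}\ge\frac{g(B)-g(A)}{k\mu}\ge\frac1k\Bigl(\frac43-O(k^{-1/2}+\xi)\Bigr).\qquad∎$$

For fixed $k$ and $o(n^2)$ reads we may let $\xi\to0$. Theorems 1 and 3 then show that $3-2/k$ is exactly the infimum of the achievable ratios for the inner weight. Determinism is essential here. By the bounds preceding (1) and (2), a uniformly random partition has expected ratio at most $2k/(k+1)+o(1)$, in the sense that $g^*$ is at most this multiple of the expected value of $g$.

The time bound in Theorem 1 is polynomial in $k$. The next theorem shows that at least a linear dependence on $k$ is necessary when $k\le\sqrt n$.

**Theorem 4.** *Let $k,m\ge2$ and $0<\beta\le1$. If a deterministic algorithm reads at most $\beta n\min(k,m)$ weights on every instance with $n=km$ vertices, then on some such instance*
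$$g^*\ge\Bigl(4-O\Bigl(\beta+\frac1k+\frac1m\Bigr)\Bigr)g(A).$$

*Proof.* Again answer 2 to every request. Give weight 1 to the unread edges inside the sets of $A$. Give an unread edge between $x\in A_i$ and $y\in A_h$, $i\ne h$, weight 3 if an edge from $x$ into $A_h$ or from $y$ into $A_i$ was read. Otherwise give it weight 4.

A triangle with two edges of weight 1 lies inside one set, so its third edge has weight at most 2. If $w(x,z)=1$ and $w(z,y)=2$, then an edge from $y$ into the set containing $x$ was read, so $w(x,y)\le3$. No other triple of weights can violate the triangle inequality.

There are at most $2\beta nk\cdot m=2\beta n^2$ ordered pairs $(x,y)$ such that an edge from $x$ into the set containing $y$ was read. Hence $\mu\ge4(1-1/k-4\beta)$. At most $\beta nm$ edges were read, so $g(A)\le1+2\beta$. Inequality (2) completes the proof. ∎

## 4 d-Dimensional Problems

Let us now consider the geometric instances of [10]. Weights are of *negative type* if $w(x,y)=|\phi(x)-\phi(y)|^2$ for some map $\phi$ from $V$ into a Euclidean space. Euclidean and rectilinear distances, in every dimension, are of negative type [7]. For these weights, the edges of $H$ estimate the mean weight between any two large sets accurately. This extends the estimate of the overall mean in [1]. The algorithm needs neither $\phi$ nor any coordinates.

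**Theorem 5.** *Suppose the weights satisfy the triangle inequality and are of negative type. Under the hypotheses of Theorem 1, with suitable absolute constants $c,c'$, spread-it-Min returns a partition with $g^*\le(1+\epsilon)g(A)$ and $f(A)\le(1+\epsilon)f^*$.*

*Proof.* Translate so that $\phi(o)=0$, and hence $|\phi|^2=u$. If $\phi_j$ denotes the mean of $\phi$ over $B_j$, then every partition $B$ satisfies
$$g(B)=2\,\mathrm Eu-\frac2k\sum_j|\phi_j|^2\le2\,\mathrm Eu-2|\mathrm E\phi|^2=\mu.$$
By (1), it therefore suffices to show that $g(A)=\mu+O_k(\eta)$.

Put $\bar u=\min(u,M)$, $\psi=\phi\,1_U$, and
$$F(y,z)=\bar u(y)+\bar u(z)-2\,\psi(y)\cdot\psi(z).$$
On $U\times U$ we have $F=\bar w$. For all $y,z$ we have $|\bar w(y,z)-\bar u(y)|\le\bar u(z)$. Therefore
$$|\bar w(y,z)-F(y,z)|\le2\bar u(z)1_{y\notin U}+2\bar u(y)1_{z\notin U}.$$
The right side has mean $O(\eta)$ over $V\times V$. By (3), it also has mean $O(\eta)$ over the edges of $H$.

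Inequality (3) applies to each of the three terms of $1_S(y)1_T(z)F(y,z)$, with error $O(\lambda M)$. Thus, for all nonempty $S$ and $T$,
$$s(S,T)=p(S)p(T)\,\bar w(S,T)+O_k(\eta).$$
Together with (6), this gives $\bar w(A_i,A_i)=\bar w(A_i,A_h)+O_k(\eta)$ for all $i$ and $h$. Averaging over $i$ and $h$ gives $\bar g(A)=\bar\mu+O_k(\eta)$, and Lemma 2 completes the proof. ∎

## 5 Discussion

We studied deterministic algorithms for (k,t)-Min-Cut that read $o(n^2)$ weights. For every fixed $k$, the best ratio for the inner weight is $3-2/k$, and a linear time algorithm comes within any fixed $\epsilon$ of it. For the cut weight, the same algorithm lowers the error $2/(k-1)$ of [10] to $4/(3k-2)+\epsilon$, and the leading term $4/(3k)$ cannot be improved. For Euclidean and rectilinear distances the algorithm is a linear time approximation scheme.

Two questions remain open. The first is the exact ratio for the cut weight at a given $k$, which for $k=2$ lies between $5/3$ and $7/4$. The second is the number of reads needed when $k$ grows with $n$. For large $k\le\sqrt n$, Theorem 4 shows that $\Omega(nk)$ reads are needed to approach the ratio 3 for the inner weight, while our algorithm uses a higher power of $k$.
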